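# A Short Proof of the Principle of Fermat-Lagrange for Mixed Smooth-Convex Extremal Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Brinkhuis's Principle of Fermat-Lagrange in Banach spaces, including its criterion for the multiplier of the objective to be positive. The assumptions are the original ones: the graph of the perturbation function is given by a regular strictly differentiable equation, the projected tangent space has finite codimension, and the projected epigraphs are convex. Lyusternik's theorem, applied to a triangular system, shows that the origin is a boundary point of one convex set. A supporting hyperplane at that point is the multiplier. Regular and irregular problems are handled by the same argument.

**Key Words.** Lagrange multiplier, principle of Lagrange, smooth-convex problems, perturbation function, tangent space, supporting hyperplane.

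## 1 Introduction

The rules of Fermat and Lagrange detect a minimum by linearizing the problem. When a problem is smooth in one variable and convex in another, a single multiplier gives both stationarity in the first variable and a minimum condition in the second. This is the smooth-convex principle of Ioffe and Tikhomirov ([I-T], [T]; see [A-M-T] for later developments). Brinkhuis ([B1], [B2]) extended it to a geometrical statement about perturbation functions. The purpose of this paper is to simplify the proof of that statement, Theorem 2.2 of [B1].

The proof in [B1] follows the classical pattern. It first disposes of irregular problems by a separation argument. For regular problems it establishes an inequality between tangent vectors and points of a projected epigraph. This takes the $2^m$ corners of a cube, where $m$ is a codimension, a system of $2^m+3$ equations, and two successive passages to the limit. A second separation argument then gives the multiplier. Apart from the journal version [B2], whose full text I have not seen, I know of no other treatment in this generality.

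For related problems with explicit constraints there are other routes. One proves an inverse function theorem adapted to nonnegative variables ([M], [A-M]). Another applies the multiplier rule with inequality constraints to a family of auxiliary problems and concludes by compactness ([D-O], following Dubovitskii and Milyutin). Neither device is needed here.

Here is a sketch of the argument. The smooth part of the problem gives a subspace $S$ of $Y\times\mathbb R$, where $Y$ is the space of perturbations and $\mathbb R$ carries the objective. The convex part gives a convex set $C$ in the same space. Under the assumptions (2.1) below, everything follows from one fact:

*at a local minimum, the origin is not an interior point of $S+C$.*

If it were interior, the downward direction $(0,-1)$ would be, modulo $S$, a combination with strictly positive weights of points of $C$ that span the quotient by $S$. Because these points span, Lyusternik's theorem turns the relation into a curve. Because the weights are strictly positive, they stay positive along the curve, and convexity yields a feasible point with a smaller value.

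Two choices make the proof short. First, the objective coordinate takes part in the positive relation along with the perturbation coordinates. This removes the case distinction, the intermediate inequality and the double limit. Second, the weights are not normalized, and the mixing equation is solved in advance for the point belonging to the optimal control. This leaves a triangular system, whose regularity can be read off.

The ingredients themselves are not new. Mixing finitely many controls, with a positive relation to control the signs, and then applying Lyusternik's theorem is the method of [I-T]. Giving each control its own copy of the defining equation is taken from [B1]. The view of a necessary condition as a boundary point property is associated with Gamkrelidze (see the introduction of [I]) and is used in [A-M]. The contribution of this paper is the shorter argument assembled from them.

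## 2 Statement of the results

Let $X$ and $Y$ be Banach spaces, $U$ a set, and $F:X\times U\times Y\to\mathbb R\cup\{\infty\}$ a function. Fix $(\hat x,\hat u)$ such that $\hat r=F(\hat x,\hat u,0)$ is finite. As in [B1], $U$ carries the trivial topology. Thus $(\hat x,\hat u)$ is a *local minimum* of $F(x,u,0)$ if $F(x,u,0)\ge\hat r$ for all $u\in U$ and all $x$ near $\hat x$. Put
$$W=Y\times\mathbb R,\qquad e=(0,1)\in W,$$
and let $\pi:W\to Y$ be the projection.

A vector $v$ is *tangent* to a subset $M$ of a Banach space at $p\in M$ if $M$ contains points $p(s)=p+sv+o(s)$, $s\in[-1,1]$. A map $k$ is *strictly differentiable* at $p$ if there is a continuous linear map $k'(p)$ such that $k(a)-k(b)-k'(p)(a-b)=o(\|a-b\|)$ as $a,b\to p$.

Let $S\subseteq W$ be the set of all $w$ such that, for some $\xi\in X$, the vector $(\xi,w)$ is tangent at $(\hat x,0,\hat r)$ to the graph $\{(x,y,r)\in X\times W: r=F(x,\hat u,y)\}$. Define
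$$C(x)=\{(y,r)\in W:\ F(x,u,y)-\hat r\le r\ \text{ for some }u\in U\},\qquad C=C(\hat x).$$
Both $0$ and $e$ belong to $C$.

A *multiplier* is a nonzero $\alpha=(\eta,\eta_0)\in W^*=Y^*\times\mathbb R$ that satisfies the *condition of Fermat-Lagrange*:
$$\alpha=0\ \text{ on }S,\qquad \alpha\ge0\ \text{ on }C.$$
Every multiplier has $\eta_0=\alpha(e)\ge0$. The *regularity condition* is that $0$ is an interior point of $\pi(S+C)$.

**Assumptions 2.1.** For some Banach space $Z$, some neighbourhood $V$ of $\hat x$ and some map $g:V\times U\times Y\times\mathbb R\to Z$:

(i) $g(x,u,y,r)=0$ if and only if $r=F(x,u,y)$;

(ii) for each $u$, the map $g$ is strictly differentiable in $(x,y,r)$;

(iii) $g'_{(y,r)}(\hat x,u,y,r)$ is surjective whenever $g(\hat x,u,y,r)=0$;

(iv) $S$ has finite codimension in $W$;

(v) $C(x)$ is convex for each $x\in V$.

That $S$ is a linear subspace follows from (i)–(iii); see Step 1 below.

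**Theorem 2.2** (Principle of Fermat-Lagrange, [B1]). *Suppose that (2.1) holds and that $(\hat x,\hat u)$ is a local minimum of $F(x,u,0)$. Then a multiplier exists. All multipliers have $\eta_0>0$ if and only if the regularity condition holds.*

The principle for problems with an explicit equality constraint is a special case.

**Corollary 2.3** (cf. [I-T], [T]). *Let $V\subseteq X$ be open, and let $f:V\times U\to\mathbb R$ and $h:V\times U\to Y$ be strictly differentiable in $x$. Let $(\hat x,\hat u)$ be a local minimum of $f$ subject to $h=0$. Suppose that $R=h'_x(\hat x,\hat u)X$ has finite codimension in $Y$, and that*
$$\{(h(x,u),f(x,u)+t):u\in U,\ t\ge0\}$$
*is convex for each $x\in V$. Then there is a nonzero $(\eta,\eta_0)\in Y^*\times[0,\infty)$ such that $\mathcal L=\eta_0f+\eta\circ h$ satisfies*
$$\mathcal L'_x(\hat x,\hat u)=0,\qquad \mathcal L(\hat x,\hat u)=\min_{u\in U}\mathcal L(\hat x,u).$$
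*All such pairs have $\eta_0>0$ if and only if $0$ is an interior point of $R+h(\hat x,U)$.*

**Remark 2.4.** The summand $R$ is absent from Corollary 2.5 of [B1], but it is needed. For $X=Y=\mathbb R$, $U$ a single point, $f=0$ and $h=x$, every such pair has $\eta_0>0$, although $h(\hat x,U)=\{0\}$.

## 3 Proof of the results

We use Banach's inverse mapping theorem, the existence of a supporting hyperplane at a boundary point of a finite dimensional convex set, and the classical tangent space theorem. All three are standard, and the last is also the tool used in [B1].

**Theorem 3.1** (Lyusternik; [A-T-F], p. 109). *Let $H$ map a neighbourhood of a point $p$ of a Banach space into a Banach space. Suppose that $H(p)=0$, that $H$ is strictly differentiable at $p$, and that $H'(p)$ is surjective. Then the tangent vectors to $H^{-1}(0)$ at $p$ are exactly the elements of $\ker H'(p)$.*

**Proof of Theorem 2.2.** After a translation, $\hat x=0$ and $\hat r=0$. By local minimality we may shrink $V$ to an open neighbourhood of $0$ such that
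$$-te\notin C(x)\qquad\text{for all }x\in V,\ t>0. \tag{1}$$

Each $c\in C$ can be written as $(y,F(0,u,y))+\rho e$ with $u\in U$ and $\rho\ge0$. Choose such $u$ and $\rho$, taking $u=\hat u$ and $\rho=0$ when $c=0$, and put
$$g_c(x,w)=g(x,u,w-\rho e),\qquad x\in V,\ w\in W.$$
By (i), we have $g_c(0,c)=0$ and
$$g_c(x,w)=0\ \Longrightarrow\ w\in C(x). \tag{2}$$
By (ii) and (iii), $g_c$ has at $(0,c)$ a strict derivative $(x,w)\mapsto A_cx+B_cw$ with $B_c$ surjective. Write $A=A_0$ and $B=B_0$.

**Step 1.** *$S$ is a closed subspace of $W$, and $BS\subseteq AX$.*

**Proof of step 1.** Over $V$, the graph that defines $S$ is the zero set of $g_0$. By Theorem 3.1, $S$ is the image of the Banach space $N=\{(x,w):Ax+Bw=0\}$ under the projection $\sigma(x,w)=w$. So $S$ is a subspace and $BS\subseteq AX$.

By (iv), $S$ has a finite dimensional complement $E$. The map $([\nu],a)\mapsto\sigma\nu+a$ is a continuous linear bijection from $(N/\ker\sigma|_N)\times E$ to $W$, hence an isomorphism. It carries the first factor onto $S$, so $S$ is closed. □

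**Step 2.** *The origin is not an interior point of $S+C$.*

**Proof of step 2.** Suppose that it is. Then $C$ spans $W$ modulo $S$, and by (iv) finitely many points $c_1,\dots,c_{n-1}\in C$ already do so. For small $\varepsilon>0$ the vector $-\varepsilon(e+c_1+\dots+c_{n-1})$ lies in $S+C$, so it equals some $c_n\in C$ modulo $S$. With $\mu=(1,\dots,1,1/\varepsilon)\in\mathbb R^n$ we obtain
$$S+\operatorname{span}(c_1,\dots,c_n)=W,\qquad e+\sum_{i=1}^n\mu_ic_i\in S,\qquad \mu_1,\dots,\mu_n>0. \tag{3}$$

Write $g_i,A_i,B_i$ for $g_{c_i},A_{c_i},B_{c_i}$. Define $H:V\times\mathbb R\times\mathbb R^n\times W^n\to Z^{n+1}$ by
$$H(x,t,\lambda,w)=\Big(g_0\big(x,\,-te-\textstyle\sum_i\lambda_iw_i\big),\ g_1(x,w_1),\ \dots,\ g_n(x,w_n)\Big).$$
It vanishes at $p=(0,0,0,(c_1,\dots,c_n))$. By the chain rule it is strictly differentiable there, with
$$H'(p)(x,t,\lambda,w)=\Big(Ax-B\big(te+\textstyle\sum_i\lambda_ic_i\big),\ A_1x+B_1w_1,\ \dots,\ A_nx+B_nw_n\Big).$$

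The first component does not involve $w$. Since the $B_i$ are surjective, the other components can be given arbitrary values by the choice of $w$, whatever $(x,t,\lambda)$ is. So only the first component needs attention. By (3) and Step 1,
$$Z=BW\subseteq AX+B\operatorname{span}(c_1,\dots,c_n),\qquad B\big(e+\textstyle\sum_i\mu_ic_i\big)\in AX.$$
The first relation shows that $H'(p)$ is surjective. The second shows that its kernel contains a vector of the form $(\xi,1,\mu,v)$.

By Theorem 3.1, $H$ has zeros $p+s(\xi,1,\mu,v)+o(s)$. For small $s>0$ such a zero $(x,t,\lambda,w)$ has $x\in V$, $t>0$ and all $\lambda_i>0$. By (2), the set $C(x)$ contains $w_1,\dots,w_n$ and $w_0:=-te-\sum_i\lambda_iw_i$. By (v), it therefore contains
$$\frac{w_0+\sum_i\lambda_iw_i}{1+\sum_i\lambda_i}=-\frac{t}{1+\sum_i\lambda_i}\,e .$$
This contradicts (1). □

**Step 3.** *Both assertions of the theorem hold.*

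**Proof of step 3.** Let $L$ be $S$ or $S+\mathbb Re$. By Step 1 and (iv), $L$ is closed and has finite codimension. The quotient map $q:W\to W/L$ is continuous and open, and $L+C=q^{-1}(qC)$. Hence $0$ is interior to $L+C$ exactly when it is interior to $qC$.

The set $qC$ is convex, contains $0$, and lies in a finite dimensional space. So $0$ fails to be interior to it exactly when some nonzero linear function on $W/L$ is nonnegative on it. Composing with $q$, we get
$$\text{some multiplier vanishes on }L\iff 0\notin\operatorname{int}(L+C). \tag{4}$$

For $L=S$, (4) and Step 2 give a multiplier. For $L=S+\mathbb Re$ we have $L+C=\pi(S+C)\times\mathbb R$. In this case (4) says that a multiplier with $\eta_0=0$ exists exactly when the regularity condition fails. Since $\eta_0\ge0$ for every multiplier, the theorem is proved. □

**Proof of Corollary 2.3.** Put $F(x,u,y)=f(x,u)$ if $x\in V$ and $y=h(x,u)$, and $F(x,u,y)=\infty$ otherwise. Take $Z=W$ and $g(x,u,y,r)=(h(x,u)-y,\ f(x,u)-r)$. Then (i)–(iii) and (v) hold, and by Theorem 3.1 and the definition of $C$,
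$$S=\{(h'_x(\hat x,\hat u)\xi,\ f'_x(\hat x,\hat u)\xi):\xi\in X\},$$
$$C=\{(h(\hat x,u),\ f(\hat x,u)-f(\hat x,\hat u)+t):u\in U,\ t\ge0\}.$$
Since $S+\mathbb Re=R\times\mathbb R$, (iv) holds too. The functional $(\eta,\eta_0)$ vanishes on $S$ exactly when $\mathcal L'_x(\hat x,\hat u)=0$. It is nonnegative on $C$ exactly when $\eta_0\ge0$ and $\hat u$ minimizes $\mathcal L(\hat x,\cdot)$. Finally, $\pi(S+C)=R+h(\hat x,U)$. Now apply Theorem 2.2. □
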